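\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{convention}[theorem]{Convention}

\newcommand{\RR}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\calB}{\mathcal B}

\begin{document}

\begin{flushleft}
{\Large\textbf{Redundant Inequalities and Global Minima on\\
Non-Archimedean Polydisc Spaces}}\\[2mm]
Claude. Autonomous unpublished manuscript
\end{flushleft}

\section*{Abstract}

Lezeau, Fam, Monod and Ren proved that a positive linear combination of absolute values of polynomials attains its minimum on a non-Archimedean polydisc space. They assume a condition on the projective zero loci, and either that the field is locally compact or that the polynomials are powers of affine functions. We give a short, self-contained proof. The affine case, which is the harder one, follows from a single observation: in an identity $\sum c_ig_i=1$, the largest term is controlled by the others. This argument needs no induction on the dimension, no descent procedure and no geometry of polydiscs. It also removes the condition on the zero loci in that case. In the locally compact case we shorten the original compactness argument.

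\paragraph{Keywords:} Non-Archimedean fields, Absolute polynomials, $p$-adic regression

\section{Introduction}

The balls of a non-Archimedean field $K$ are arranged in a tree, which makes such fields attractive for modelling hierarchical data. Fitting a model over $K$ leads to loss functions of the form
\begin{equation}\label{eq:loss}
  \ell=a_1|f_1|+\dots+a_m|f_m|,\qquad a_i>0,\quad f_i\in K[x_1,\dots,x_n]\setminus K.
\end{equation}
Lezeau, Fam, Monod and Ren \cite{LFMR26} develop a theory of optimisation for these functions on the space $\calB^n\supseteq K^n$ of polydiscs. Its central result is that, under suitable hypotheses, $\ell$ has a global minimum \cite[Theorems 52 and 55]{LFMR26}. There are two obstacles. A minimising sequence may escape to infinity, and over a field such as $\CC_p$ even a bounded sequence may have no convergent subsequence. In this paper we show that, for affine functions, one linear identity removes both obstacles.

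\subsection{Main Contributions and Structure of the Paper}

Let $V\subseteq\PP^n(K)$ be the intersection of the projective hypersurfaces defined by the $f_i$. We prove the existence theorem in the following form.

\begin{theorem*}
The function $\ell$ has a global minimiser on $\calB^n$ that lies in $K^n$ in each of the following cases:
\begin{enumerate}
\item[(A)] every $f_i$ is a product of polynomials of degree one over $K$;
\item[(B)] $K$ is locally compact, and either $V=\emptyset$ or $V\cap K^n\neq\emptyset$.
\end{enumerate}
\end{theorem*}

Case (A) contains \cite[Theorem 55]{LFMR26}, where each $f_i$ is a power of a single polynomial of degree one and the condition on $V$ is also imposed. The new argument concerns this case. Case (B) is \cite[Theorem 52]{LFMR26}. Its original proof is already short, and our version trims that proof without changing its idea.

Section~\ref{sec:setup} fixes the definitions. Section~\ref{sec:optimisation} proves (A) as Theorem~\ref{thm:affine} and (B) as Theorem~\ref{thm:compact}, using no result of \cite{LFMR26}. Section~\ref{sec:location} is not needed for existence. It recovers the accompanying results of \cite{LFMR26} on where the minimisers lie in the affine and univariate cases.

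\subsection{Connection to Existing Literature}

We know of two earlier approaches to the affine case. The proof in \cite{LFMR26} first shows that $|f|$ is constant on products of discs without roots, then relates slopes along tangent directions to roots, and deduces constancy along certain geodesics (Lemmas 46 and 49 and Corollary 51 there). It then moves a point to a nearest hyperplane, inducts on the dimension, and uses that $\ell$ is constant on maximal intersections of the hyperplanes.

Baker, McCallum and Pattinson \cite[Theorem 1]{BMP25}, extending the case of lines in \cite{BM22}, treat linear regression with non-degenerate data by an elementary descent. They solve for a direction that preserves the vanishing residuals, take the shortest step along it that makes another residual vanish, check that no residual grows, and repeat. Non-degeneracy ensures that a step is available and that there are finitely many endpoints.

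Both approaches construct a path from a given point to a better one. We construct no path: we write down the inequalities that a better point must satisfy and delete the redundant ones. Vanishing residuals and degenerate data then need no separate treatment.

The deletion step is not itself new. Passing to an irredundant subsystem is standard in linear programming. Over valued fields, Draisma \cite[Lemma 4.3]{Dra08} removes the dominant term of a linear relation among the rows of a matrix, in order to show that approximate solutions of linear systems descend along field extensions. Our Lemma~\ref{lem:redundant} is a variant of his argument. What we add is to use the identity $\sum c_ig_i=1$ of an inconsistent system, which avoids any discussion of ranks, and to observe that this proves the existence of minima.

\section{Polydisc Spaces and Absolute Polynomials}\label{sec:setup}

We recall the setting of \cite{LFMR26} and reduce the problem to $K^n$.

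\begin{convention}
Throughout, $K$ is a field with a non-trivial non-Archimedean absolute value, and $\hat K$ is the completed algebraic closure of its completion. We do not need $K$ to be complete. We write $[N]=\{1,\dots,N\}$, and $\ell$ is always as in \eqref{eq:loss}.
\end{convention}

\begin{definition}
The \emph{polydisc space} $\calB^n$ consists of the sets
\[
  B(y,r)\coloneqq\{w\in\hat K^n\mid |w_k-y_k|\le r_k\text{ for all }k\in[n]\},
  \qquad y\in K^n,\ r\in\RR_{\ge0}^n.
\]
We identify $y\in K^n$ with $B(y,0)$. For a polynomial $f$ and $B\in\calB^n$, put $|f(B)|\coloneqq\sup_{w\in B}|f(w)|$. This defines $\ell$ on $\calB^n$.
\end{definition}

A polydisc contains its centre, so $\ell(y)\le\ell(B(y,r))$. Hence, as noted in \cite{LFMR26}, a minimiser of $\ell$ on $K^n$ is a minimiser on $\calB^n$, and the centre of a minimiser on $\calB^n$ is a minimiser on $K^n$. It therefore suffices to minimise over $K^n$.

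\begin{definition}
Let $d_i\coloneqq\deg f_i\ge1$, and let $F_i\coloneqq x_0^{d_i}f_i(x_1/x_0,\dots,x_n/x_0)$ be the homogenisation of $f_i$. We write $V_i\subseteq\PP^n(K)$ for the zero set of $F_i$ and put $V\coloneqq V_1\cap\dots\cap V_m$. We embed $K^n$ in $\PP^n(K)$ by $y\mapsto[1:y]$.
\end{definition}

Taking the zero sets in $\PP^n(\hat K)$ instead would only strengthen the hypothesis of (B), so that reading is covered too.

\section{Optimisation on Polydisc Spaces}\label{sec:optimisation}

This section contains the whole proof of the existence theorem.

\subsection{Products of Affine Functions}

Let $g_1,\dots,g_N\in K[x_1,\dots,x_n]$ have degree at most one. For $I\subseteq[N]$ put
\[
  Z_I\coloneqq\{z\in K^n\mid g_i(z)=0\text{ for all }i\in I\},
\]
and call $I$ \emph{solvable} if $Z_I\neq\emptyset$. In particular, the empty set is solvable.

\begin{lemma}\label{lem:redundant}
For every $y\in K^n$ there is a solvable $I\subseteq[N]$ such that every $z\in Z_I$ satisfies
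\begin{equation}\label{eq:system}
  |g_i(z)|\le|g_i(y)|\qquad\text{for all }i\in[N].
\end{equation}
\end{lemma}

\begin{proof}
Regard \eqref{eq:system} as $N$ inequalities in the unknown $z\in K^n$. Let $I$ be a minimal set of indices whose inequalities imply all the others. Those indexed by $I$ hold trivially on $Z_I$, so we need only show that $I$ is solvable.

If it is not, Gaussian elimination gives an identity $\sum_{i\in I}c_ig_i=1$ with $c_i\in K$. Choose $j\in I$ for which $M\coloneqq|c_jg_j(y)|$ is largest. Evaluating the identity at $y$ gives $M\ge1$ by the strong triangle inequality, and in particular $c_j\ne0$. If $z$ satisfies the inequalities indexed by $I\setminus\{j\}$, then
\[
  |c_jg_j(z)|=\Big|1-\sum_{i\in I\setminus\{j\}}c_ig_i(z)\Big|\le\max(1,M)=|c_jg_j(y)|.
\]
So the $j$th inequality is redundant, contradicting the minimality of $I$.
\end{proof}

\begin{theorem}\label{thm:affine}
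If every $f_i$ is a product of polynomials of degree one over $K$, then $\ell$ has a global minimiser on $\calB^n$ that lies in $K^n$.
\end{theorem}

\begin{proof}
Let $g_1,\dots,g_N$ list all the factors, and fix one point $z_I\in Z_I$ for each solvable $I$. The function $\ell$ is non-decreasing in each $|g_i|$. By Lemma~\ref{lem:redundant}, every $y\in K^n$ therefore satisfies $\ell(z_I)\le\ell(y)$ for some $I$. So the best of the finitely many points $z_I$ is a global minimiser.
\end{proof}

\begin{example}
Over $\QQ_2$, take $g_1=x_1$, $g_2=x_2$ and $g_3=1-x_1-x_2$, so that $g_1+g_2+g_3=1$. At $y=(2,3)$ their absolute values are $\frac12,1,\frac14$. The second is the largest, so we delete it and solve $g_1=g_3=0$. This gives $z=(0,1)$, where the absolute values are $0,1,0$.
\end{example}

\subsection{Locally Compact Fields}

The proof of \cite[Theorem 52]{LFMR26} extends $\ell$ continuously to a map $\PP^n(K)\to\RR\cup\{\infty\}$. Following a single minimising sequence makes the extension unnecessary.

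\begin{theorem}\label{thm:compact}
Suppose that $K$ is locally compact and that $V=\emptyset$ or $V\cap K^n\neq\emptyset$. Then $\ell$ has a global minimiser on $\calB^n$ that lies in $K^n$. The condition on $V$ holds in particular if $V\subseteq K^n$.
\end{theorem}

\begin{proof}
Take $y_1,y_2,\ldots\in K^n$ with $\ell(y_k)\to\inf\ell$. Since the $a_i$ are positive, the values $f_i(y_k)$ are bounded. Dividing $(1,y_k)$ by an entry of largest absolute value gives a vector $(t_k,t_ky_k)$ of maximum norm one. The set of such vectors is compact, so along a subsequence they converge to some $(t,u)\neq0$.

If $t\neq0$, then $y_k\to u/t$, which is a minimiser by continuity. If $t=0$, then
\[
  F_i(0,u)=\lim_k F_i(t_k,t_ky_k)=\lim_k t_k^{d_i}f_i(y_k)=0\qquad\text{for all }i.
\]
Thus $V\neq\emptyset$, so by hypothesis $V$ has a point in $K^n$, and $\ell$ vanishes there.
\end{proof}

Like the original, this argument also produces a minimiser on $K^n$ for $K=\RR$ or $\CC$. It is stated in \cite{LFMR26} that Theorem~\ref{thm:compact} fails over $\CC_p$. The following explicit instance shows that (A) and (B) cannot be merged by keeping only the condition on $V$.

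\begin{example}\label{ex:hyperbola}
Let $K=\CC_p$, so that $|K^*|=p^{\QQ}$. For a prime $q\neq p$, put
\[
  \ell=|x_1|+q^2|x_2|+3q\,|x_1x_2-1|.
\]
The forms $x_1$, $x_2$ and $x_1x_2-x_0^2$ have no common projective zero. Let $y\in K^2$ and $r\coloneqq|y_1|$. If $|y_1y_2|\ne1$, then $\ell(y)\ge3q$. Otherwise $\ell(y)\ge r+q^2/r>2q$, because $q\notin p^{\QQ}$. On the curve $y_1y_2=1$ we have $\ell(y)=r+q^2/r$, which comes arbitrarily close to $2q$. So the infimum $2q$ is not attained on $K^2$, and hence not on $\calB^2$.
\end{example}

\section{Locating the Minimisers}\label{sec:location}

Lemma~\ref{lem:redundant} compares the summands of $\ell$ one by one, so it also locates the minimisers.

\subsection{Extended Example: Least Squares}

The first part of the next statement corresponds to \cite[Remark 56]{LFMR26}. The second corresponds to \cite[Lemma 70]{LFMR26}, and is close to \cite[Lemma 4.3]{Dra08}.

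\begin{corollary}\label{cor:location}
Let $f_i=g_i^{m_i}$ with $\deg g_i=1$, and let $\rho$ be the rank of the linear parts of $g_1,\dots,g_m$. Let $y$ be a minimiser of $\ell$ on $K^n$. Then:
\begin{enumerate}
\item[(i)] $y\in Z_J$ for some maximal solvable $J\subseteq[m]$, and $J$ has at least $\rho$ elements;
\item[(ii)] $y$ minimises $\ell$ on $L^n$ for every valued field extension $L$ of $K$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Enlarge the set $I$ of Lemma~\ref{lem:redundant} to a maximal solvable set $J$, and pick $z\in Z_J\subseteq Z_I$. Since $y$ is a minimiser, every inequality in \eqref{eq:system} is an equality, so $y\in Z_J$. If the linear parts indexed by $J$ had rank less than $\rho$, some $g_j$ would be non-constant on the affine space $Z_J$. It would then have a zero there, contradicting maximality.

(ii) Given $y'\in L^n$, apply Lemma~\ref{lem:redundant} over $L$. The resulting linear system has coefficients in $K$ and a solution in $L^n$, so it has a solution $z\in K^n$. Hence $\ell(y)\le\ell(z)\le\ell(y')$.
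\end{proof}

\begin{example}
For data $(u_i,v_i)\in K^n\times K$ and an integer $s\ge1$, consider $\ell(A,b)=\sum_i|A\cdot u_i+b-v_i|^s$ on $K^{n+1}$. By Theorem~\ref{thm:affine}, an optimal fit exists for every finite data set. The same holds for vector-valued $v_i$, on summing over the coordinates, so the general position assumption in \cite[Corollary 68]{LFMR26} can be dropped. If the $u_i$ affinely span $K^n$, then $\rho=n+1$, and every optimal fit is exact for at least $n+1$ indices $i$. For $s=1$ and $K=\QQ$ with the $p$-adic absolute value, this is \cite[Theorem 1]{BMP25}.
\end{example}

\subsection{The Univariate Case}

Finally, we recover \cite[Theorem 62]{LFMR26}. The radius $R$ is written there in terms of the Gauss norm $|f_i(B(0,1))|=\max_j|b_{ij}|$.

\begin{corollary}
Let $n=1$, write $f_i=\sum_{j=0}^{d_i}b_{ij}x^j$, and put $R\coloneqq\max_{i,j}|b_{ij}/b_{id_i}|\ge1$. Suppose that $K$ is locally compact or that all the $f_i$ split over $K$. Then $\ell$ has a global minimiser on $\calB^1$, and every global minimiser is contained in $B(0,R)$. In the split case, every global minimiser is a root of some $f_i$.
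\end{corollary}

\begin{proof}
Since $F_i(0,1)=b_{id_i}\neq0$, we have $V\subseteq K$. Existence therefore follows from Theorem~\ref{thm:compact} or Theorem~\ref{thm:affine}.

Let $B=B(y,r)$ be a minimiser, and suppose that some $w\in B$ has $|w|>R$. For $j<d_i$ we have $|b_{ij}w^j|\le R\,|b_{id_i}w^{d_i-1}|<|b_{id_i}w^{d_i}|$. Hence $|f_i(w)|=|b_{id_i}w^{d_i}|>|f_i(0)|$ for every $i$. This gives $\ell(B)>\ell(0)$, a contradiction.

In the split case, apply Lemma~\ref{lem:redundant} to $y$ and the linear factors of the $f_i$. The set $Z_I$ is a single root or all of $K$, so it contains a root $z$ of some $f_k$. We have $|f_i(z)|\le|f_i(y)|\le|f_i(B)|$ for all $i$, with equality because $B$ is a minimiser. Thus $f_k$ vanishes on $B$. Discs of positive radius are infinite, so $B$ is a single root of $f_k$.
\end{proof}

\section{Discussion}

The two cases of the existence theorem hold for different reasons. Over a locally compact field, the condition on $V$ either supplies a common zero or keeps minimising sequences bounded. For products of affine functions, the behaviour at infinity is irrelevant. The finite set of points $z_I$ depends only on the $g_i$, and it contains a minimiser on $K^n$ of every function of $|g_1|,\dots,|g_N|$ that is non-decreasing in each argument. This does not give an efficient algorithm when the dimension grows: $p$-adic linear regression is NP-hard for every fixed prime \cite[Theorem 4.2]{Mih26}.

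\subsection{Directions for Future Research}

One may ask which non-linear families admit a finite set of candidates in which \eqref{eq:system} can be solved for every $y$. The three polynomials of Example~\ref{ex:hyperbola} do not, even over $\QQ_p$: for $y=(p^k,p^{-k})$, the inequalities force $|z_1|=p^{-k}$.

\end{document}
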